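# The Relative Error of Sparse Semidefinite Relaxations of Quadratic Optimization Problems without Chordal Extension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse sums of squares (SOS) relaxations of order 1 for quadratic optimization problems are considered. Waki, Kim, Kojima and Muramatsu showed that the relaxation built on the cliques of a chordal graph containing the sparsity pattern is as strong as the dense relaxation. We drop chordality and determine the loss for problems over a box whose constraints hold on average over the vertices of the box. These include box-constrained and maxcut problems. Among graphs with $n$ nodes, cliques of size at most $\kappa\ge2$ and no hole shorter than $g$, where $4\le g\le n$, the largest relative error is
$$\min\Big\{1,\ \frac{\kappa}{g^2}\log^2\Big(1+\sqrt{\frac{n}{\kappa g}}\Big)\Big\}$$
up to absolute constant factors. If the graph has no $K_h$ minor, the relative error is $O(\kappa^2\log^2h/g^2)$ whatever the number of variables, and this is optimal for bounded $\kappa$.

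**Key words.** Quadratic optimization problem, sparsity, sums of squares, semidefinite programming relaxation, chordal graph, chordal girth, matrix completion

## 1 Introduction

SOS and semidefinite programming (SDP) relaxations of large problems are practical only if the semidefinite constraint can be split into small blocks. Waki, Kim, Kojima and Muramatsu [17] use one block for each maximal clique of a chordal extension of the sparsity graph. For quadratic optimization problems (QOPs), they proved that this sparse relaxation of order 1 has the same value as the dense one [17, Sections 3.5 and 4.5]. Their theorem is closely tied to the completion and decomposition theorems for chordal graphs [1, 10] and to their use in SDP [9]. Chordality also underlies the convergence results [12, 13] for higher orders and the recent exactness results [11] for QOPs.

A chordal extension can be costly. A planar graph has no clique with more than four nodes, but there are planar graphs whose chordal extensions all have arbitrarily large cliques. It is therefore natural to use the cliques of a nonchordal graph $G$, which may be the sparsity graph itself or any partial extension of it, and to ask how much is lost.

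The closest earlier work is that of Blekherman and Shu [3]. Let $g$ be the length of a shortest hole of $G$, that is, of a shortest induced cycle with at least four nodes. For graphs built from chordal and series-parallel graphs by clique sums and cones, they bounded the relative error for SDPs of maxcut type by $O(n/g^3)$. Shu [16] extended the method to graphs obtained by replacing edges with chordal graphs. Both papers bound the error through $n\varepsilon(G)$, where $\varepsilon(G)$ is a trace-normalized distance between two cones. Every nonchordal graph has $\varepsilon(G)=\Omega(g^{-3})$ [3, Lemma 6 and Theorem 18]. Hence no estimate of $\varepsilon(G)$ can certify a small error in this way unless $g$ is much larger than $n^{1/3}$.

The aim of this paper is to estimate the worst relative error $\tau(G)$ directly. It is taken over QOPs on a box whose constraints hold on average over the vertices of the box; see Section 3.1, which also treats QOPs on a box with a strictly feasible center. Let $\kappa$ be the clique number of $G$. We prove two results.

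- For every nonchordal graph,
$$\tau(G)=O\Big(\frac{\kappa}{g^2}\log^2\Big(1+\sqrt{\frac n{\kappa g}}\Big)\Big).$$
Together with the trivial bound $\tau(G)<1$, this is optimal for all $n$, $\kappa$ and $g$. It never exceeds $O(n/g^3)$. For bounded $\kappa$, the error is small as soon as $g$ is much larger than $\log n$.
- If $G$ has no $K_h$ minor, then $2/g^2\le\tau(G)=O(\kappa^2\log^2h/g^2)$, with no dependence on $n$. For example, every nonchordal planar graph has $\tau(G)=\Theta(g^{-2})$, and its relaxation has blocks of order at most 5.

The proof also gives $\tau(G)=0$ when $G$ has no hole, which is the theorem of [17].

The argument in [17] is a Cholesky factorization along a perfect elimination ordering, and a nonchordal graph has no such ordering. We study a worst instance instead. Call an edge essential if neither of the closed neighborhoods of its ends contains the other. A worst instance can be cut along all other edges at no cost, while a graph without short holes has long distances along essential edges.

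The paper is organized as follows. Section 2 introduces notation. Section 3 describes the relaxation and states the results. Section 4 develops the two facts about essential edges. Sections 5 and 6 prove the upper and lower bounds, and Section 7 contains concluding remarks.

## 2 Preliminaries

Logarithms are natural unless a base is shown. The constants $c_1,c_2,\ldots$ and those hidden in $O(\cdot)$ are positive and absolute.

### 2.1 Graphs

Let $G=(N,E)$ be a graph with $N=\{1,\ldots,n\}$, and let $G[W]$ be the subgraph induced by $W\subset N$. A *hole* is an induced cycle of length at least 4, and a graph is *chordal* if it has none. The *chordal girth* of a nonchordal graph is the length of its shortest hole.

In a given graph, $\Gamma[v]$ denotes the set consisting of the node $v$ and its neighbors, and $\Gamma[S]=\bigcup_{v\in S}\Gamma[v]$. An edge $\{v,w\}$ of a graph $F$ is *essential* if neither of $\Gamma[v]$ and $\Gamma[w]$ contains the other. We write $F^\circ$ for the graph formed by all nodes of $F$ and its essential edges. An essential edge of an induced subgraph of $F$ is also essential in $F$.

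### 2.2 Sparse positive semidefinite matrices

Let $\mathcal S(G)$ be the space of real symmetric $n\times n$ matrices whose off-diagonal elements vanish outside $E$, with inner product $Q\bullet X=\sum_{i,j}Q_{ij}X_{ij}$. We use three cones in this space:

- $\mathcal S_+(G)$ consists of the positive semidefinite matrices;
- $\mathcal D(G)$ consists of the sums of positive semidefinite matrices each supported on a clique;
- $\mathcal L(G)$ consists of the matrices whose principal submatrix on every clique is positive semidefinite.

The cone $\mathcal D(G)$ is closed, since the trace of a sum bounds its summands. Hence $\mathcal D(G)$ and $\mathcal L(G)$ are dual to each other.

A *pair* of $G$ is an element $(Q,X)$ of $\mathcal S_+(G)\times\mathcal L(G)$. A pair of $G$ restricts to a pair of $G[W]$, and a pair of $G[W]$ extends by zeros to a pair of $G$. For a pair we always write
$$B_{ij}=Q_{ij}X_{ij},\qquad p_i=\sqrt{Q_{ii}X_{ii}}.$$
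Then $Q\bullet X=\sum_{i,j}B_{ij}$ and $|B_{ij}|\le p_ip_j$.

Let $\sigma(G)$ be the least $\sigma\ge0$ such that
$$Q\bullet X+\sigma\sum_{i}p_i^2\ge0\quad\text{for every pair }(Q,X)\text{ of }G,\tag{1}$$
and let
$$\tau(G)=\frac{\sigma(G)}{1+\sigma(G)}.$$
By duality, (1) is equivalent to
$$Q+\sigma\,\mathrm{Diag}(Q_{11},\ldots,Q_{nn})\in\mathcal D(G)\quad\text{for every }Q\in\mathcal S_+(G).\tag{2}$$

**Lemma 2.1.** *Suppose that every clique of $G$ has at most $\kappa$ nodes, and let $\Lambda=\kappa(1+\sigma(G))$. Let $\eta\in[0,1]$ and $q=2/(1+\eta)$. Then, for every pair and every $A\subset N$,*
$$\sum_{i,j\in A,\ i<j}|B_{ij}|\le\frac12\,\Lambda^{1-\eta}\Big(\sum_{i\in A}p_i^q\Big)^{1+\eta}.$$

*Proof:* Write the matrix in (2), with $\sigma=\sigma(G)$, as $\sum_CQ^C$, where $Q^C$ is positive semidefinite and supported on the clique $C$. Put $z^C_i=(Q^C_{ii}X_{ii})^{1/2}$. Then $|B_{ij}|\le\sum_Cz_i^Cz_j^C$ for $i\ne j$, and $\sum_C(z_i^C)^2=(1+\sigma)p_i^2$. For every $\theta\in\mathbb R^n_+$, the Cauchy–Schwarz inequality gives
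$$\sum_{i\ne j}|B_{ij}|\theta_i\theta_j\le\sum_C\Big(\sum_{i\in C}z_i^C\theta_i\Big)^2\le\Lambda\sum_ip_i^2\theta_i^2.\tag{3}$$

We may assume that $p_i>0$ on $A$. Put $\mu_i=p_i^q$ and $b_{ij}=|B_{ij}|/(p_ip_j)\le1$. Then
$$|B_{ij}|\le\big(b_{ij}\sqrt{\mu_i\mu_j}\big)^{1-\eta}(\mu_i\mu_j)^\eta .$$
Sum over distinct $i,j\in A$. Apply Hölder's inequality, and then (3) with $\theta_i=\sqrt{\mu_i}/p_i$ on $A$ and $\theta_i=0$ elsewhere. The sum is at most $(\Lambda\mu(A))^{1-\eta}\mu(A)^{2\eta}$, where $\mu(A)=\sum_{i\in A}\mu_i$. ∎

## 3 SOS relaxations of QOPs without chordal extension

### 3.1 The relaxation and its relative error

Consider the QOP
$$\text{minimize }f_0(x)\quad\text{subject to }f_k(x)\ge0\ \ (k=1,\ldots,m),\tag{4}$$
where $f_k(x)=x^TQ_kx+2q_k^Tx+\gamma_k$ and $Q_k\in\mathcal S(G)$ for $k=0,\ldots,m$. Its Lagrangian is $L(x,\varphi)=f_0(x)-\sum_{k=1}^m\varphi_kf_k(x)$. For $C\subset N$, let $\Sigma_C$ be the set of sums of squares of affine functions of the variables $x_i$ $(i\in C)$. The sparse SOS relaxation of order 1 is
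$$\zeta(G)=\sup\Big\{\zeta:\ L(x,\varphi)-\zeta\in\sum_C\Sigma_C,\ \ \varphi\in\mathbb R^m_+\Big\},\tag{5}$$
where $C$ runs over the maximal cliques of $G$. This is an SDP with one block of order $|C|+1$ for each $C$. If $G$ has no hole of length 4, there are only $O(n^2)$ maximal cliques [8]. For chordal $G$, (5) is the relaxation (26) of [17]. Replacing $\sum_C\Sigma_C$ by $\Sigma_N$ gives the dense relaxation, whose value we denote by $\zeta_{\rm dense}$. Clearly $\zeta(G)\le\zeta_{\rm dense}$.

An error estimate needs a scale. We use the following condition, in which $s\in(0,1]$.

**(A$_s$)** The constraints of (4) include $1-x_i^2\ge0$ for every $i$, and each $f_k$ with $k\ge1$ has a nonnegative mean over $\{-s,s\}^n$.

Let $\bar f$ be the mean of $f_0$ over $\{-s,s\}^n$. Condition (A$_1$) holds for minimization over $[-1,1]^n$. It also holds over $\{-1,1\}^n$, and so for maxcut, when $x_i^2=1$ is written as two inequalities. If (4) includes the box constraints and the origin is strictly feasible, then (A$_s$) holds for small $s$.

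**Proposition 3.1.**

*(a) If $\sigma(G)=0$, then $\zeta(G)=\zeta_{\rm dense}$ for every QOP (4).*

*(b) Under (A$_s$), both values are finite and $\zeta_{\rm dense}-\zeta(G)\le s^{-2}\sigma(G)(\bar f-\zeta_{\rm dense})$. For $s=1$, this is equivalent to*
$$\zeta_{\rm dense}-\zeta(G)\le\tau(G)\,\big(\bar f-\zeta(G)\big).\tag{6}$$

*(c) If $\sigma(G)>0$, then for some QOP satisfying (A$_1$) the two sides of (6) are equal and positive.*

*Proof:* A nonnegative quadratic polynomial with quadratic part $x^TQx$ has a minimizer $\bar x$, and equals $(x-\bar x)^TQ(x-\bar x)$ plus a nonnegative constant. It therefore lies in $\sum_C\Sigma_C$ if $Q\in\mathcal D(G)$. With (2), this proves (a).

For (b), put $\sigma=\sigma(G)$. The dense relaxation is feasible, because the box constraints can be given large multipliers. Let $(\zeta,\varphi)$ be any feasible solution, and let $Q\in\mathcal S_+(G)$ be the matrix of the quadratic part of $L(\cdot,\varphi)$. Averaging over $\{-s,s\}^n$ gives
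$$0\le s^2\operatorname{tr}Q\le s^2\operatorname{tr}Q+L(0,\varphi)-\zeta\le\bar f-\zeta .$$
Increase the multiplier of $1-x_i^2$ by $\sigma Q_{ii}$ for every $i$, and decrease $\zeta$ by $\sigma\operatorname{tr}Q$. This adds $\sigma\sum_iQ_{ii}x_i^2$ to $L-\zeta$. By (2) and the first paragraph, the new solution is feasible for (5). Hence $\zeta(G)\ge\zeta-s^{-2}\sigma(\bar f-\zeta)$, and (b) follows.

For (c), scaling to unit diagonals and compactness give a pair with $X_{ii}=1$ for all $i$, $Q\ne0$ and $Q\bullet X=-\sigma\operatorname{tr}Q$; the details are in the first paragraph of the proof of Lemma 4.3. Minimize $x^TQx$ subject to $\pm(1-x_i^2)\ge0$. Then $\bar f=\operatorname{tr}Q$ and $\zeta_{\rm dense}\ge0$. The linear functional
$$x^TQ'x+2q^Tx+\gamma\ \mapsto\ Q'\bullet X+\gamma$$
is nonnegative on $\Sigma_C$ for each clique $C$, and it vanishes on the constraints. So $\zeta(G)\le-\sigma\operatorname{tr}Q$. Thus
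$$\zeta_{\rm dense}-\zeta(G)\ge\sigma\operatorname{tr}Q\ge\sigma(\bar f-\zeta_{\rm dense}),$$
and equality holds by (b). ∎

Thus $\tau(G)$ is exactly the worst relative error of (5) over the QOPs satisfying (A$_1$).

### 3.2 Bounds on the relative error

Define
$$T(n,\kappa,g)=\min\Big\{1,\ \frac{\kappa}{g^2}\log^2\Big(1+\sqrt{\frac n{\kappa g}}\Big)\Big\}.$$

**Theorem 3.2.** *Every chordal graph has $\tau(G)=0$. Let $n\ge g\ge4$ and $\kappa\ge2$ be integers, and consider the graphs with $n$ nodes, clique number at most $\kappa$ and no hole shorter than $g$.*

*(a) Every such graph satisfies $\tau(G)\le c_1T(n,\kappa,g)$.*

*(b) Some such graph satisfies $\tau(G)\ge c_2T(n,\kappa,g)$.*

**Theorem 3.3.** *Let $g,h\ge4$ be integers.*

*(a) If $G$ has chordal girth $g$, clique number $\kappa$ and no $K_h$ minor, then*
$$\frac2{g^2}\le\tau(G)\le c_3\,\frac{\kappa^2\log^2h}{g^2}.$$

*(b) Some graph with clique number 2, no hole shorter than $g$ and no $K_h$ minor satisfies $\tau(G)\ge c_4\min\{1,\log^2h/g^2\}$.*

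If $G$ has a chordal extension with clique number $t$, then it has no $K_{t+1}$ minor. So passing from the blocks of order $t+1$ used in [17] to blocks of order $\kappa+1$ causes a relative error of $O(\kappa^2\log^2t/g^2)$ under (A$_1$).

## 4 Essential edges

### 4.1 Graphs without short holes

Let $F$ be a graph and $K$ a possibly empty clique. Let $H$ be the set of nodes outside $K$ that are adjacent to every node of $K$. Take a node $o$ and a set $S$ with $o\in S\subset H\cap\Gamma[o]$, and put $U=H\setminus\Gamma[S]$. We call $(K,o,S)$ a *frame* of $F$ if
$$\Gamma[U]\subset H\cup K.$$
For example, $(\emptyset,o,\{o\})$ is always a frame. A frame remains a frame when nodes of $U$ are deleted from $F$.

For $v\in H$, let $d(v)$ be the distance from $o$ to $v$ in $F[H]$. The *radius* of the frame is $\max_{v\in H}d(v)$, which may be infinite. We note two properties.

**(F1)** $d(v)\le2$ for $v\in H\setminus U$.

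**(F2)** An essential edge with one end in $U$ has its other end in $H$.

The second holds because $\Gamma[v]\subset H\cup K\subset\Gamma[k]$ for $v\in U$ and $k\in K$.

The next lemma replaces the perfect elimination ordering. The property $(*)$ in its proof is the one that Chepoi [4] established for breadth-first search in bridged graphs.

**Lemma 4.1.** *Suppose that $F$ has no hole of length at most $2r+1$. Let $(K,o,S)$ be a frame of radius at most $r$ with $U\neq\emptyset$. Then there are $k\in H$ and a frame $(K\cup\{k\},o',S')$ of $F$ whose set $U'$ is a nonempty subset of $U$, and such that $(K,o,S)$ has radius at most $r$ in $F-U'$.*

*Proof:* Order $H$ by a breadth-first search of $F[H]$ from $o$ in which $S$ is an initial segment. For $v\ne o$, let its parent $v^-$ be its earliest neighbor in $H$. Following parents gives a shortest path to $o$, and $v\prec w$ implies $v^-\preceq w^-$. We first show:

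$(*)$ *If $v\prec w$ are adjacent and $v\ne w^-$, then $v$ is adjacent to $w^-$.*

Suppose not. Since $w^-\prec v$, we have $v\ne o$. Also $v^-\ne w^-$, so $v^-\prec w^-$. Consider the parent paths from $v$ and from $w^-$ to $o$. Their nodes other than $v$ and $w^-$ precede $w^-$, so they are not adjacent to $w$. In the subgraph induced by the two paths, a shortest path from $v$ to $w^-$ has length between $2$ and $2r-1$. Together with $w$, it forms a hole of length at most $2r+1$. This contradiction proves $(*)$.

Let $k$ be the parent of the last node, and let $U'$ be the set of children of $k$. The set $U$ consists of the nodes other than $o$ whose parent is not in $S$. Since $U\ne\emptyset$, it follows that $k\notin S$, and so $U'\subset U$ and $k\ne o$. Nodes after $k$ have no children. Hence deleting $U'$ changes no remaining distance $d(v)$.

Let $H'$ be the set of neighbors of $k$ in $H$, and put
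$$o'=k^-,\qquad S'=\{v\in H':v\prec k\}.$$
By $(*)$, $o'\in S'\subset\Gamma[o']$. A child of $k$ lies in $H'\setminus\Gamma[S']$. If $w\in H'\setminus S'$ is not a child of $k$, then $w^-\prec k\prec w$, and $(*)$ gives $w^-\in S'$. Therefore $H'\setminus\Gamma[S']=U'$.

It remains to show that $\Gamma[U']\subset H'\cup K\cup\{k\}$. Since $U'\subset U$, it suffices to consider a neighbor $v\in H\setminus\{k\}$ of some $w\in U'$. If $v\prec w$, then $v$ is adjacent to $k$ by $(*)$. If $w\prec v$, then $k=w^-\preceq v^-\preceq k$, so $v$ is a child of $k$. In both cases $v\in H'$. ∎

**Lemma 4.2.** *If $F$ has at least two nodes and $F^\circ$ is connected with diameter $D$, then $F$ has a hole of length at most $2D+1$.*

*Proof:* Since $F$ has an essential edge, it is not complete. So some frame $(\emptyset,o,\{o\})$ has $U\ne\emptyset$. Among all frames with $U\ne\emptyset$, choose one with $|K|$ largest. By Lemma 4.1, it suffices to show that its radius is at most $D$.

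For $w\in H\setminus U$, (F1) implies that $d(w)$ equals the distance from $o$ to $w$ in $F$, which is at most $D$. For $v\in U$, take a path of length at most $D$ from $v$ to $o$ in $F^\circ$. By (F2), its first node $w$ outside $U$ lies in $H$. The part from $v$ to $w$ lies in $F[H]$, and the remaining part has length at least $d(w)$. Hence $d(v)\le D$. ∎

### 4.2 Worst pairs

A *gauge* is a continuous function $\Phi$ on the nonnegative orthant that is homogeneous of degree 2 and positive away from the origin. We also require that, on the vectors with any fixed nonempty support, $\Phi$ is differentiable with positive partial derivatives. Let $\epsilon(G,\Phi)$ be the least $\epsilon\ge0$ such that
$$Q\bullet X+\epsilon\,\Phi(p)\ge0\quad\text{for every pair of }G.\tag{7}$$

**Lemma 4.3.** *Suppose that $\epsilon=\epsilon(G,\Phi)>0$. Then there are an induced subgraph $F=G[W]$ with $|W|\ge2$ and a pair of $F$ with all $p_i>0$ that attains equality in (7) and has the following properties.*

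*(a) $B_{ik}\ge0$ for every edge $\{i,k\}$ of $F$ that is not essential in $F$.*

*(b) For every $\theta\in\mathbb R_+^W$, with $\theta p=(\theta_ip_i)_{i\in W}$,*
$$\sum_{\{i,j\}\in E(F^\circ)}|B_{ij}|(\theta_i-\theta_j)^2\ \ge\ \epsilon\Big(\frac12\sum_{i\in W}p_i\,\partial_i\Phi(p)\,\theta_i^2-\Phi(\theta p)\Big).$$

*Proof:* For every pair, we can write $B_{ij}=p_ip_j\hat Q_{ij}\hat X_{ij}$, where $(\hat Q,\hat X)$ is a pair with unit diagonals. Indeed, rescale the rows and columns with $p_i>0$, and replace the others by those of the identity. Conversely, any such $(\hat Q,\hat X)$ and any $p\ge0$ come from the pair $(\mathrm{Diag}(p)\hat Q\,\mathrm{Diag}(p),\hat X)$. The triples $(\hat Q,\hat X,p)$ with $\Phi(p)=1$ form a compact set. Hence equality in (7) is attained with $p\ne0$.

Restrict such a pair to the support $W$ of $p$. Since $Q\bullet X<0$, we have $|W|\ge2$. The restricted pair minimizes the left side of (7) over the pairs of $F$.

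(a) Suppose that $\Gamma[i]\subset\Gamma[k]$ in $F$. For $t\in\mathbb R$, let $P=I+te_ie_k^T$ and $Q(t)=P^{-T}QP^{-1}$. Let $X(t)$ be obtained from $PXP^T$ by setting the off-diagonal elements outside the edges of $F$ to zero.

The matrix $Q(t)$ arises by subtracting $t$ times row and column $i$ from row and column $k$, so it lies in $\mathcal S_+(F)$. On a clique that does not contain $i$, $X(t)$ agrees with $X$. If a clique $C$ contains $i$, then $C\cup\{k\}$ is a clique, and the submatrices of $X(t)$ and $X$ on it are congruent. So $(Q(t),X(t))$ is a pair, and
$$Q(t)\bullet X(t)=Q(t)\bullet PXP^T=Q\bullet X.$$
Consequently $\Phi(p(t))$ is least at $t=0$. The only diagonal elements that change are
$$X(t)_{ii}=X_{ii}+2tX_{ik}+t^2X_{kk},\qquad Q(t)_{kk}=Q_{kk}-2tQ_{ik}+t^2Q_{ii}.$$
Differentiating at $t=0$ gives
$$\partial_i\Phi(p)\,\frac{p_i}{X_{ii}}\,X_{ik}=\partial_k\Phi(p)\,\frac{p_k}{Q_{kk}}\,Q_{ik}.$$
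Both coefficients are positive, so $Q_{ik}X_{ik}\ge0$.

(b) Applying (7) to $(\mathrm{Diag}(\theta)Q\,\mathrm{Diag}(\theta),X)$ gives
$$\theta^TB\theta+\epsilon\Phi(\theta p)\ge0,$$
with equality when all $\theta_i=1$. The gradient vanishes there, so $\sum_jB_{ij}=-\frac\epsilon2p_i\partial_i\Phi(p)$. Substitute this in the identity
$$\theta^TB\theta=\sum_i\Big(\sum_jB_{ij}\Big)\theta_i^2-\sum_{i<j}B_{ij}(\theta_i-\theta_j)^2,$$
and use (a) to discard the edges that are not essential. ∎

## 5 Upper bounds

Throughout this section, $\sigma=\sigma(G)$ and $\Lambda=\kappa(1+\sigma)$.

### 5.1 General graphs

We prove the first assertion and part (a) of Theorem 3.2. Fix $\eta\in(0,1]$, let $q=2/(1+\eta)$, and use the gauge
$$\Phi(p)=\|p\|_q^2+n^{-1}\|p\|_1^2.$$
Put $\epsilon=\epsilon(G,\Phi)$. Since $\Phi(p)\le2n^\eta\|p\|_2^2$, we have
$$\sigma\le2n^\eta\epsilon.\tag{8}$$

Suppose that $\epsilon>0$. Take $F$ and the pair from Lemma 4.3, and scale the pair so that $\mu_i=p_i^q$ is a probability vector. For every $\theta\ge0$, Lemma 4.3 (b) reads
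$$\sum_{\{i,j\}\in E(F^\circ)}|B_{ij}|(\theta_i-\theta_j)^2\ge\epsilon\Big[\sum_i\mu_i\theta_i^2-\Big(\sum_i\mu_i\theta_i^q\Big)^{2/q}\Big]+\frac\epsilon n\sum_{i<j}p_ip_j(\theta_i-\theta_j)^2.\tag{9}$$
Both terms on the right are nonnegative. The first has the form of Beckner's inequality [2]. The second will exclude parts of $F$ with very small mass.

Taking for $\theta$ the indicator of a component of $F^\circ$ shows that $F^\circ$ is connected. By Lemma 4.2, $G$ has a hole. Thus $\epsilon=0$ and $\tau(G)=0$ when $G$ is chordal.

Now let $G$ be as in part (a), and assume first that $g\ge200\log n$. We claim that
$$\epsilon=O\big(\Lambda^{1-\eta}\eta^{-2}g^{-2-\eta}\big).\tag{10}$$
Since $g\le n$, we may assume that $\epsilon\ge n^{-3}$.

*Layers.* By Lemma 4.2, $F^\circ$ has diameter $D\ge(g-1)/2$. The distance from a suitable node divides its nodes into nonempty layers $V_0,\ldots,V_D$, and every essential edge lies within a layer or joins consecutive layers. Choose a layer such that the layers on each side of it have $\mu$-mass at most $1/2$. Reversing the order if necessary, we may assume that its index $M$ is at least $D/2$. Put $s_t=\mu(V_0\cup\cdots\cup V_t)$, so that $s_{M-1}\le1/2$.

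Write $p(A)=\sum_{i\in A}p_i$. Applying (9) to the indicator of $V_0$ gives
$$p(V_0)\,p(V_1)\ge n^{-4}\,p(V_0)\big(\|p\|_1-p(V_0)\big).$$
Since $\|p\|_1\ge\|p\|_q=1$, we get $p(V_0\cup V_1)\ge n^{-4}$. Some node of $V_0\cup V_1$ therefore has $p_i\ge n^{-5}$, and $s_1\ge n^{-10}$. It follows that $\{1,\ldots,M-1\}$ is the union of the intervals
$$I_j=\{t:\ 1\le t<M,\ \ 2^{-j-1}<s_t\le2^{-j}\},\qquad1\le j\le15\log n.$$

*The length of one interval.* Let $I_j=\{t_0,\ldots,t_0+\ell\}$ with $\ell\ge1$, and put $s=2^{-j}$. The $\ell$ numbers $\mu(V_{t-1}\cup V_t)$ with $t_0<t\le t_0+\ell$ have sum at most $2s$. Call $t$ light if its number is at most $4s/\ell$. There are $\ell'\ge\ell/2$ light indices.

Let $\theta$ be constant on each layer, equal to 1 on $V_0$, and let it drop by $1/\ell'$ from $V_{t-1}$ to $V_t$ exactly when $t$ is light. By Lemma 2.1, the left side of (9) is at most
$$\frac1{\ell'}\cdot\frac12\Lambda^{1-\eta}\Big(\frac{4s}{\ell}\Big)^{1+\eta}\le\frac{16\Lambda^{1-\eta}s^{1+\eta}}{\ell^{2+\eta}}.$$
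The support of $\theta$ has mass at most $s$, so Hölder's inequality gives
$$\Big(\sum_i\mu_i\theta_i^q\Big)^{2/q}\le s^\eta\sum_i\mu_i\theta_i^2.$$
Also $\sum_i\mu_i\theta_i^2\ge s_{t_0}>s/2$. Hence the right side of (9) is at least $\epsilon(1-s^\eta)s/2$. Comparing the two sides gives
$$\ell\le R\,(2^{j\eta}-1)^{-1/(2+\eta)}\le R\,\chi(j\eta),$$
where
$$R=\big(32\Lambda^{1-\eta}/\epsilon\big)^{1/(2+\eta)},\qquad\chi(u)=(2^u-1)^{-1/2}+(2^u-1)^{-1/3}.$$

*Summation.* The function $\chi$ is decreasing and has a finite integral $c_5$ over $(0,\infty)$. Thus $\sum_{j\ge1}\chi(j\eta)\le c_5/\eta$, and
$$\frac{g-1}4-1\le M-1\le15\log n+\frac{c_5R}\eta .$$
Since $g\ge200\log n>200$, this yields $R\ge\eta g/(8c_5)$. As $\eta^{-\eta}\le2$, the claim (10) follows.

*Choice of $\eta$.* Put $y=n/(\kappa g)$. From (8), (10) and $\Lambda^{1-\eta}\le\kappa^{1-\eta}(1+\sigma)$, we obtain
$$\tau(G)=O\Big(\frac\kappa{g^2}\cdot\frac{y^\eta}{\eta^2}\Big).$$
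Take $\eta=1$ if $y\le e$, and $\eta=1/\log y$ otherwise. In both cases $y^\eta/\eta^2=O(\log^2(1+\sqrt y))$. Since also $\tau(G)<1$, part (a) holds when $g\ge200\log n$.

Finally, suppose that $g<200\log n$. Because $\log(1+u)/u$ is decreasing, $T(n,\kappa,g)\ge T(n,1,g)$. From $\log n\le\sqrt n$ we get $\sqrt{n/g}\ge n^{1/4}/15$. Concavity of the logarithm then gives
$$\log\big(1+\sqrt{n/g}\big)\ge\frac{\log(1+n^{1/4})}{15}\ge\frac{\log n}{60}\ge\frac g{12000}.$$
So $T(n,\kappa,g)$ is bounded below by an absolute constant, and part (a) follows from $\tau(G)<1$. ∎

### 5.2 Graphs with an excluded minor

We say that a graph $F$ is *$\beta$-padded*, where $\beta\ge1$, if for every $r>0$ there is a random partition of its nodes into clusters with two properties:

- any two nodes of a cluster are at distance at most $r$ in $F$;
- for each node, the ball of radius $r/\beta$ around it lies in a single cluster with probability at least $1/2$.

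We use the following theorem of Conroy and Filtser [5]: *every graph with no $K_h$ minor is $O(\log h)$-padded.* The upper bound of Theorem 3.3 (a) then follows from the next result.

**Proposition 5.1.** *Suppose that $G$ has chordal girth $g$ and clique number $\kappa$, and that every induced subgraph of $G$ is $\beta$-padded. Then $\tau(G)\le90\kappa^2\beta^2/g^2$.*

We keep track of the error node by node. A vector $a\in\mathbb R_+^W$ is *admissible on $W$* if $Q\bullet X+\sum_{i\in W}a_ip_i^2\ge0$ for every pair of $G[W]$. Increasing an admissible vector keeps it admissible. A set $U\subset W$ is *removable from $W$ at cost $c$* if every admissible vector on $W\setminus U$, extended by the value $c$ on $U$, is admissible on $W$.

The following lemma combines Lemma 4.3 with the IMS localization formula for Schrödinger operators [6].

**Lemma 5.2.** *Let $\xi_i=(\xi_i^\alpha)_\alpha$ $(i\in W)$ be unit vectors with finitely many coordinates. For each $\alpha$, let $a^\alpha$ be admissible on a set $W_\alpha\subset W$ that contains $\{i:\xi_i^\alpha\ne0\}$. Let $A\subset W$ and $\lambda\ge0$. Suppose that every essential edge $\{i,j\}$ of $G[W]$ with $\xi_i\ne\xi_j$ has both ends in $A$ and satisfies $\|\xi_i-\xi_j\|^2\le\lambda$. Then*
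$$a_i=\sum_{\alpha:\,i\in W_\alpha}(\xi_i^\alpha)^2a_i^\alpha+\frac{\Lambda\lambda}2\,\mathbf 1_A(i)$$
*defines an admissible vector on $W$.*

*Proof:* Suppose not. For small $\rho>0$, the gauge $\Phi(p)=\sum_i(a_i+\rho)p_i^2$ then has $\epsilon(G[W],\Phi)>1$. Lemma 4.3 gives a pair, which we extend by zeros to $W$, with $Q\bullet X<-\sum_ia_ip_i^2$. For this pair, $B_{ij}<0$ is possible only on essential edges of $G[W]$. Since the $\xi_i$ are unit vectors,
$$Q\bullet X=\sum_\alpha\sum_{i,j}B_{ij}\xi_i^\alpha\xi_j^\alpha+\sum_{i<j}B_{ij}\|\xi_i-\xi_j\|^2.$$
Apply the admissibility of $a^\alpha$ to $(\mathrm{Diag}(\xi^\alpha)Q\,\mathrm{Diag}(\xi^\alpha),X)$ restricted to $W_\alpha$. The term with index $\alpha$ is then at least $-\sum_{i\in W_\alpha}(\xi_i^\alpha)^2a_i^\alpha p_i^2$. By Lemma 2.1 with $\eta=0$, the last sum is at least $-\frac12\Lambda\lambda\sum_{i\in A}p_i^2$. Hence $Q\bullet X\ge-\sum_ia_ip_i^2$, a contradiction. ∎

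*Proof of Proposition 5.1:* Since $\kappa\ge2$ and $\tau(G)<1$, we may assume that $g\ge14$. Put
$$r=\lfloor g/2\rfloor-1,\qquad\delta=5\Lambda\beta^2/r^2.$$
Then $2r+1<g$ and $r\ge\max\{6,g/3\}$. We prove two statements, for all $W\subset N$, by induction on $j$.

**(P$_j$)** If $G[W]$ has clique number at most $j$, the constant $(2j-1)\delta$ is admissible on $W$.

**(R$_j$)** For every frame of $G[W]$ such that $G[H]$ has clique number at most $j$, the set $U$ is removable from $W$ at cost $2j\delta$.

Both are vacuous for $j=0$. Let $j\ge1$, assume both for $j-1$, and put $c=(2j-2)\delta$.

*Step 1. If the frame in (R$_j$) has radius at most $r$, then $U$ is removable at cost $c$.*

We use induction on $|U|$, the empty case being trivial. Take the frame given by Lemma 4.1. Its set $H'$ consists of the neighbors in $H$ of a node of $H$, so $G[H']$ has clique number at most $j-1$. By (R$_{j-1}$), $U'$ is removable from $W$ at cost $c$. By the induction on $|U|$, the set $U\setminus U'$ is removable from $W\setminus U'$ at cost $c$. Extending twice proves the claim.

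*Step 2. If $G[W]$ has clique number at most $j$, and all its nodes are within distance $r$ of a node $o$ in $G[W]$, then the constant $c$ is admissible on $W$.*

Let $W'$ consist of $o$ and its neighbors in $W$. The constant $c$ is admissible on $\{o\}$, and by (P$_{j-1}$) it is admissible on $W'\setminus\{o\}$. No edge at $o$ is essential in $G[W']$. Apply Lemma 5.2 to the indicators of these two sets, with $\lambda=0$. It shows that $c$ is admissible on $W'$. Now apply Step 1 to the frame $(\emptyset,o,\{o\})$ of $G[W]$.

*Step 3. (P$_j$) holds.*

We turn a padded partition into a partition of unity, a standard device in metric geometry (see [14]). Take the random partition of $G[W]$ for our value of $r$, and let $\omega_Y$ be the probability that the nonempty set $Y$ is a cluster. With distances measured in $G[W]$, define
$$\psi_i^Y=\sqrt{\omega_Y}\,\min\{r/\beta,\ \mathrm{dist}(i,W\setminus Y)\},\qquad\xi_i=\psi_i/\|\psi_i\|.$$
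The padding property gives $\|\psi_i\|^2\ge r^2/(2\beta^2)$. For adjacent $v$ and $w$, we have $|\psi_v^Y-\psi_w^Y|\le\sqrt{\omega_Y}$, and the difference vanishes unless $Y$ contains $v$ or $w$. Hence $\|\psi_v-\psi_w\|^2\le2$, and
$$\|\xi_v-\xi_w\|^2\le\frac{\|\psi_v-\psi_w\|^2}{\|\psi_v\|\,\|\psi_w\|}\le\frac{4\beta^2}{r^2}.$$
If $\omega_Y>0$, the support of $\xi^Y$ lies in the ball $W_Y$ of radius $r$ around any node of $Y$. By Step 2, $c$ is admissible on $W_Y$. Lemma 5.2 with $A=W$ shows that $c+\delta$ is admissible on $W$.

*Step 4. (R$_j$) holds.*

Let $a$ be admissible on $W\setminus U$. Put $\xi_v=(\cos\vartheta_v,\sin\vartheta_v)$, where $\vartheta_v=0$ outside $U$ and
$$\vartheta_v=\frac\pi2\min\Big\{1,\ \frac{\max\{d(v)-3,\,0\}}{r-3}\Big\}\qquad(v\in U).$$
If an essential edge joins $v\in U$ to a node outside $U$, then $d(v)\le3$ by (F1) and (F2), so $\vartheta$ vanishes at both ends. For an edge $\{v,w\}$ inside $U$,
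$$\|\xi_v-\xi_w\|\le\frac{\pi}{2(r-3)}\le\frac\pi r.$$

Let $W_1=W\setminus\{v\in U:d(v)>r\}$ and $W_2=U$. These sets contain the supports of the two coordinates of $\xi$. In $G[W_1]$ the frame has radius at most $r$, so by Step 1 the extension of $a$ by $c$ is admissible on $W_1$. By Step 3, the constant $c+\delta$ is admissible on $W_2$. Apply Lemma 5.2 with $A=U$ and $\lambda=\pi^2/r^2$. It gives an admissible vector that equals $a$ outside $U$ and is at most $c+2\delta=2j\delta$ on $U$.

This completes the induction. By (P$_\kappa$),
$$\sigma\le2\kappa\delta=10\kappa^2(1+\sigma)\beta^2/r^2.$$
Dividing by $1+\sigma$ and using $r\ge g/3$ gives the result. ∎

## 6 Lower bounds

### 6.1 A single hole

We first use the standard example on a cycle (compare [3, 10]). Take a hole of length $g$ in $G$, and let $A$ be its adjacency matrix with the sign of one edge reversed. The eigenvalues of $A$ are $2\cos((2j+1)\pi/g)$ for $j=0,\ldots,g-1$. Hence
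$$Q=2\cos(\pi/g)I-A,\qquad X=I+A$$
form a pair of the hole. They satisfy $Q\bullet X=2g(\cos(\pi/g)-1)$ and $\sum_ip_i^2=2g\cos(\pi/g)$. By (1),
$$\tau(G)\ge1-\cos(\pi/g)\ge2/g^2.\tag{11}$$
This completes the proof of Theorem 3.3 (a).

### 6.2 Subdivided cubic graphs

We use two known theorems.

- For every $\gamma\ge3$, there is a cubic graph with girth at least $\gamma$ and at most $2^{\gamma+1}$ nodes (Erdős and Sachs [7]).
- The edges of every cubic graph can be signed so that all eigenvalues of the signed adjacency matrix are at most $2\sqrt2$ (Marcus, Spielman and Srivastava [15]).

**Lemma 6.1.** *Let $g\ge4$ be an integer and $z\ge1$ a real number. There is a graph $F$ with girth at least $g$, at most $zg$ nodes, maximum degree at most 3, and at most $z/2$ nodes of degree 3, such that*
$$\sigma(F)\ge c_6\min\{1,\ \log^2(2z)/g^2\}.$$

*Proof:* If $z<64$, take the cycle of length $g$ and use (11). Otherwise put
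$$\gamma=\min\{g,\lfloor\log_2z\rfloor-2\},\qquad\ell=\lceil g/\gamma\rceil .$$
Take a signed cubic graph as above with girth at least $\gamma$ and $\nu\le2^{\gamma+1}\le z/2$ nodes. Replace each edge $e$ by a path with $\ell$ edges. Give one edge of this path the sign $s_e$ of $e$, and give the others the sign $+1$. The resulting graph $F$ has girth at least $g$ and $n'\le\frac32\nu\ell\le zg$ nodes.

Let $A$ be its signed adjacency matrix, and let $\Delta$ be its diagonal matrix of degrees. For a vector $x$, write
$$\mathcal E=x^T(\Delta-A)x=\sum_{\{i,j\}\in E(F)}(x_i-A_{ij}x_j)^2=\sum_e\mathcal E_e,$$
where $\mathcal E_e$ is the contribution of the path that replaces $e$. Let $x^0$ be the restriction of $x$ to the original nodes. If $e=\{v,w\}$, then $(x_v-s_ex_w)^2\le\ell\mathcal E_e$ by the Cauchy–Schwarz inequality. Summing over $e$ gives $(3-2\sqrt2)\|x^0\|^2\le\ell\mathcal E$, so $\|x^0\|^2\le6\ell\mathcal E$. Likewise, each interior node $i$ of the path for $e$ satisfies $x_i^2\le2x_v^2+2\ell\mathcal E_e$. Therefore
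$$\|x\|^2\le\|x^0\|^2+(\ell-1)\big(6\|x^0\|^2+2\ell\mathcal E\big)\le38\ell^2\mathcal E.$$

Thus $Q=\Delta-A-(38\ell^2)^{-1}I$ lies in $\mathcal S_+(F)$. Since $F$ has no triangle, $X=I+A$ lies in $\mathcal L(F)$. We have $Q\bullet X=-n'/(38\ell^2)$ and $\sum_ip_i^2\le3n'$. As $\ell\le2g/\gamma$,
$$\sigma(F)\ge\frac1{114\ell^2}\ge\frac{\gamma^2}{456g^2}.$$
The lemma follows because $\lfloor\log_2z\rfloor-2\ge\frac37\log_2(2z)$ for $z\ge64$. ∎

In the two proofs below we use $\tau\ge\frac12\min\{1,\sigma\}$.

*Proof of Theorem 3.3 (b):* Apply Lemma 6.1 with $z=h$. For $h\ge4$, every branch set of a $K_h$ minor contains a node of degree at least 3. The graph $F$ has fewer than $h$ such nodes, so it has no $K_h$ minor. ∎

*Proof of Theorem 3.2 (b):* Put $k=\min\{\lfloor\kappa/2\rfloor,\lfloor n/g\rfloor\}$ and $z=n/(kg)\ge1$. Take $F$ from Lemma 6.1. Replace every node by a clique of $k$ copies, and join all copies of adjacent nodes. Add isolated nodes to obtain a graph $G$ with exactly $n$ nodes.

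The clique number of $G$ is $2k\le\kappa$. Two copies of a node have the same closed neighborhood, so no hole contains both. Every hole therefore projects to a cycle of $F$ of the same length, which is at least $g$.

Let $J$ be the $k\times k$ matrix of ones. If $(Q,X)$ is a pair of $F$, then $(Q\otimes J,X\otimes J)$, extended by zeros, is a pair of $G$. This operation multiplies $Q\bullet X$ by $k^2$ and $\sum_ip_i^2$ by $k$. Hence
$$\sigma(G)\ge k\,\sigma(F)\ge c_6\min\{1,\ k\log^2(2z)/g^2\}.$$

It remains to compare this with $T(n,\kappa,g)$. Put $y=n/(\kappa g)$. If $k=\lfloor\kappa/2\rfloor$, then $k\ge\kappa/3$ and $2z\ge2\max\{1,y\}\ge1+\sqrt y$. Otherwise,
$$k=\lfloor n/g\rfloor\ge\frac{\kappa y}2\ge\frac\kappa2\log^2(1+\sqrt y),$$
and $\log(2z)\ge\log2$. In both cases $\tau(G)\ge c_2T(n,\kappa,g)$. ∎

## 7 Concluding discussions

We have extended the equivalence of the sparse and dense relaxations of order 1 in [17] to an error estimate for arbitrary graphs. Under (A$_1$), the worst relative error is determined, up to absolute constants, as a function of the number of variables, the clique size and the length of the shortest hole. In any class of graphs with a fixed excluded minor, each nonchordal graph has worst relative error $\Theta(g^{-2})$. When an approximation of the dense bound suffices, it is therefore enough to find an extension with small cliques and no short holes. By (11), removing short holes is also necessary for a small error on all instances.

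Several questions remain. We do not know whether $\kappa^2$ in Theorem 3.3 can be replaced by $\kappa$. We have not optimized the constants, and we give no algorithm for finding a good extension. Finally, like the equivalence theorem of [17], our results concern only relaxations of order 1.
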